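# A Short Analysis of Batch-Switching Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-Switching Policy Iteration (BSPI) is a deterministic algorithm for solving Markov Decision Problems (MDPs) with $n$ states and 2 actions per state. Kalyanakrishnan, Mall and Goyal [2016] showed that with batch size $b$ it takes at most $\tau(b)^{\lceil n/b\rceil}$ iterations, where $\tau(b)$ is the greatest number of nodes on a root-to-leaf path of a "trajectory-bounding tree" for $b$ states. For $b=7$ the bound is $O(1.6479^n)$.

We give a simpler proof of this theorem, for every $n$ and $b$, starting from Bellman's Equations. It has two ingredients. The first is one inequality, at the state whose value rises most between two policies. The second is a count of the visited policies by their highest improvable batch. Together they replace the three lemmas of the original analysis, as well as the policy improvement theorem on which those lemmas depend.

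## 1 Introduction

A Markov Decision Problem (MDP) [Bellman, 1957; Puterman, 1994] describes an agent that collects rewards while moving among states. Formally, it is a tuple $(S,A,R,T,\gamma)$. Action $a\in A$ at state $s\in S$ earns expected reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. Rewards are discounted by a factor $\gamma\in[0,1)$ per step. Throughout, $|S|=n$ and $A=\{\mathbf 0,\mathbf 1\}$. A *policy* is a map $\pi:S\to A$, and its *value* $V^\pi(s)$ is the expected discounted sum of rewards from following $\pi$, starting at $s$. A policy is *optimal* if no policy has a greater value at any state.

Policy Iteration (PI) [Howard, 1960] reaches an optimal policy by repeatedly switching the actions at "improvable" states. Howard's PI switches all such states, and takes $O(2^n/n)$ iterations [Mansour and Singh, 1999]. Kalyanakrishnan *et al.* [2016] obtained an exponentially smaller bound for **Batch-Switching Policy Iteration (BSPI)**, which divides $S$ into batches of size $b$ and switches within one batch at a time. Their main theorem (Theorem 9 in their paper) bounds the number of iterations by $\tau(b)^{n/b}$ when $b$ divides $n$, and hence by $\tau(b)^{\lceil n/b\rceil}$ in general. Here $\tau(b)$ is a combinatorial quantity, defined in Section 3.

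Their proof treats policies as bit-strings. A first lemma shows that the visits to each prefix are contiguous. A second bounds the number of certain visits by contradiction: it splices together an auxiliary policy and compares it with two visited ones. These comparisons need the policy improvement theorem and its mirror image, both obtained by iterating a Bellman operator to its limit. A third lemma combines the first two by induction on the length of the prefix.

Our contribution is a proof that needs no prefixes, auxiliary policies or limits. We show that any two policies in a run are distinguished by a "witness": a single state that is improvable under the earlier policy, and has been switched and is not improvable under the later one. The switching rule of BSPI tells us which batch contains the witness, and the theorem follows by counting. The proof of the theorem uses no outside result. To evaluate the bound at $b=7$, we use the same published computation of $\tau(7)$ as the original paper.

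Section 2 establishes the existence of witnesses, and Section 3 relates them to $\tau(b)$. Section 4 proves the theorem, and Section 5 concludes.

## 2 Policy Iteration

This section derives the one property of PI that we need, and then places it among known results.

**Policy Evaluation.** Define the *gain* of action $a$ at state $s$, relative to policy $\pi$, by

$$G^\pi(s,a)\stackrel{\text{def}}{=}R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s')-V^\pi(s).\tag{1}$$

Bellman's Equations for $V^\pi$ state that $G^\pi(s,\pi(s))=0$ for all $s\in S$.

**Policy Improvement.** A state is *improvable* under $\pi$ if the action that $\pi$ does not take there has positive gain. Let $\mathbf{IS}(\pi)$ be the set of such states. A *run* of PI starts at any policy, and moves from the current policy $\pi$ to the next by switching the actions on a non-empty subset of $\mathbf{IS}(\pi)$. It stops when $\mathbf{IS}(\pi)=\emptyset$. As in the original paper, the number of *iterations* is the number of policies evaluated, including the last.

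**Definition 1** (Witness)**.** *A state $w$ is a witness for the ordered pair of policies $(\pi,\pi')$ if*

$$\pi(w)\neq\pi'(w),\qquad w\in\mathbf{IS}(\pi),\qquad w\notin\mathbf{IS}(\pi').$$

**Lemma 2** (Largest rise in value)**.** *If $V^{\pi'}$ exceeds $V^\pi$ at some state, then $(\pi,\pi')$ has a witness.*

*Proof.* Let $w$ maximise $D=V^{\pi'}-V^\pi$, so that $D(w)>0$. By (1), for both actions $a$,

$$G^\pi(w,a)-G^{\pi'}(w,a)=D(w)-\gamma\sum_{s\in S}T(w,a,s)D(s)\;\geq\;(1-\gamma)D(w)>0.$$

Taking $a=\pi'(w)$ gives $G^\pi(w,\pi'(w))>0$, so $\pi'(w)\ne\pi(w)$ and $w\in\mathbf{IS}(\pi)$. Taking $a=\pi(w)$ gives $G^{\pi'}(w,\pi(w))<0$. Since $\pi(w)$ is the only alternative to $\pi'(w)$, we have $w\notin\mathbf{IS}(\pi')$. □

The same lemma shows that PI makes progress, so we need not quote the policy improvement theorem.

**Corollary 3** (Witnesses along a run)**.** *Every run of PI ends at an optimal policy. If it visits $\pi$ before $\pi'$, then $(\pi,\pi')$ has a witness.*

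*Proof.* Consider one step, from $\sigma$ to $\sigma'$. These policies differ only on $\mathbf{IS}(\sigma)$, so the reversed pair $(\sigma',\sigma)$ has no witness. By Lemma 2, $V^{\sigma'}\ge V^\sigma$ at every state. Also $V^{\sigma'}\neq V^\sigma$: values determine gains, and a newly adopted action has positive gain under $\sigma$ but zero gain under $\sigma'$.

Thus the sum of the values rises strictly at each step. Hence the run is finite, and Lemma 2 applies whenever $\pi$ precedes $\pi'$. The last policy has no improvable state, so by Lemma 2 no policy exceeds it at any state. □

**Complexity of Policy Iteration.** Howard's PI is now known to take exponentially many iterations on some 2-action MDPs [Zhong and Ye, 2026]. Switching a uniformly random subset of the improvable states takes $O(1.7172^n)$ expected iterations [Mansour and Singh, 1999], a bound later improved to $\text{poly}(n)(3/2)^n$ [Hansen *et al.*, 2014]. Batch-switching has been extended to more than two actions by Gupta and Kalyanakrishnan [2017], and to randomised switching by Taraviya and Kalyanakrishnan [2019].

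The ideas behind Lemma 2 are established ones. Inspecting an extremal coordinate is a standard device for discounted problems. In particular, it is used to show that discounted games give rise to P-matrices [Jurdziński and Savani, 2008; Hansen and Ibsen-Jensen, 2013]. Definition 1 is a directed form of the condition by which Szabó and Welzl [2001] characterise unique sink orientations of cubes. For Howard's PI, it amounts to the order-regularity condition of Hansen [2012], discussed in the next section.

## 3 Trajectory-Bounding Trees

We now recall the quantity $\tau(b)$ of Kalyanakrishnan *et al.* [2016]. Let $B$ be a set of $b$ states. Consider pairs $(y,J)$, where $y:B\to A$ plays the role of a policy and $J\subseteq B$ that of its improvable set. Call a sequence $(y_1,J_1),\dots,(y_k,J_k)$ *greedy* if

- for $i<k$, the set $J_i$ is non-empty, and $y_{i+1}$ is $y_i$ with the states in $J_i$ switched; and
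- $J_k=\emptyset$.

For such a sequence, define the following sets of maps $z:B\to A$:

$$L_i^-\stackrel{\text{def}}{=}\{z: z=y_i\text{ on }J_i\},\qquad L_i^+\stackrel{\text{def}}{=}\{z\neq y_i: z=y_i\text{ on }B\setminus J_i\}.$$

The root-to-leaf paths of the trajectory-bounding trees are the greedy sequences that satisfy

$$L_i^-\cap L_j^+=\emptyset\quad\text{for all } i<j,\tag{2}$$

and $\tau(b)$ is the greatest length $k$ of such a path. Condition (2) can be restated in terms of witnesses.

**Proposition 4** (Paths and witnesses)**.** *A greedy sequence satisfies* (2) *if and only if*

$$\text{for all } i<j \text{ there is a } w\in J_i\setminus J_j \text{ with } y_i(w)\ne y_j(w).\tag{3}$$

*Proof.* Given such a $w$, every member of $L_i^-$ takes action $y_i(w)$ at $w$, and every member of $L_j^+$ takes $y_j(w)$. The two sets are therefore disjoint.

Conversely, suppose that some pair $i<j$ has no such $w$. Then some $z$ agrees with $y_i$ on $J_i$ and with $y_j$ on $B\setminus J_j$. We have $z\in L_i^-$, and either $z\in L_j^+$ or $z=y_j\in L_{j-1}^+$. In the latter case $j-1>i$, because $L_i^-$ and $L_i^+$ are disjoint by definition. Either way, (2) fails. □

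By (3), the $y_i$ are distinct, so $\tau(b)\le 2^b$. Also, $\tau$ is non-decreasing, since adding a state that is never switched preserves (3).

The converse direction serves to identify $\tau(b)$ with a quantity that has been computed. Write $y_1,\dots,y_k$ as the rows of a binary matrix, and put $y_{k+1}=y_k$. Then (3) asks, for all $i<j$, for a column $w$ with

$$y_i(w)\neq y_{i+1}(w)=y_j(w)=y_{j+1}(w).\tag{4}$$

This is the definition of an *order-regular* matrix [Hansen, 2012; Gerencsér *et al.*, 2017]. Hence $\tau(b)$ is the greatest number of rows in an order-regular matrix with $b$ columns, a correspondence that Kalyanakrishnan *et al.* [2016] state without proof.

## 4 Batch-Switching Policy Iteration

BSPI partitions $S$ into batches $B_1,\dots,B_m$, where $m=\lceil n/b\rceil$. Each has $b$ states, except that $B_m$ may have fewer. Define the *level* of a policy $\pi$ to be the largest $r$ such that $B_r$ meets $\mathbf{IS}(\pi)$, or $0$ if $\mathbf{IS}(\pi)=\emptyset$. In these terms, the algorithm of Kalyanakrishnan *et al.* [2016] is as follows.

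> Algorithm **BSPI**
>
> Start from any policy $\pi$.
>
> **While** the level $r$ of $\pi$ is positive: switch all the states in $\mathbf{IS}(\pi)\cap B_r$.
>
> **Return** $\pi$.

Fix a run of BSPI, and let $N_r$ be the number of visited policies of level at most $r$. Then $N_0=1$, and $N_m$ is the number of iterations.

**Lemma 5** (Counting by level)**.** *For $1\le r\le m$, we have $N_r\le\tau(|B_r|)\,N_{r-1}$.*

*Proof.* List the visited policies in order, and delete those of level above $r$. Cut the remaining list after each policy of level below $r$. Since the last policy has level $0$, this divides $N_r$ policies into exactly $N_{r-1}$ pieces. It suffices to show that each piece $\pi_1,\dots,\pi_k$ has $k\le\tau(|B_r|)$.

Let $y_i$ be the restriction of $\pi_i$ to $B_r$, and let $J_i=\mathbf{IS}(\pi_i)\cap B_r$. For $i<k$, the policy $\pi_i$ has level $r$, so the step from it switches exactly the non-empty set $J_i$. Steps from deleted policies switch only states in higher batches. Finally, $J_k=\emptyset$, because $\pi_k$ has level below $r$. Thus $(y_1,J_1),\dots,(y_k,J_k)$ is greedy.

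For $i<j$, Corollary 3 gives a witness $w$ for $(\pi_i,\pi_j)$.

- It is not in a batch below $B_r$, because no state there is switched between $\pi_i$ and $\pi_j$.
- It is not in a batch above $B_r$, because no state there is improvable under $\pi_i$.

So $w\in B_r$, and (3) holds. By Proposition 4, $k\le\tau(|B_r|)$. □

Multiplying these $m$ inequalities gives the theorem.

**Theorem 6** (BSPI bound)**.** *On every $n$-state, 2-action MDP, and from every initial policy, the number of iterations taken by BSPI with batch size $b$ is at most*

$$\prod_{r=1}^m\tau(|B_r|)\;\le\;\tau(b)^{\lceil n/b\rceil}.$$

*In particular, it is at most $\tau(b)^{n/b}$ when $b$ divides $n$.*

The proof allows ties among values and among gains, and needs no dummy states when $b$ does not divide $n$. It makes no use of the sizes of the batches, so the product bound holds for any ordered partition of $S$.

**Effect of Batch Size.** Numerical bounds follow by substituting for $\tau(b)$. For small $b$, a short argument of Gerencsér *et al.* [2017, Proposition 1] suffices. If $2\le i<j$, then (4), applied to the pair $(i-1,j)$, shows that $y_i$ and $y_j$ agree somewhere. The distinct rows $y_2,\dots,y_k$ therefore include no complementary pair, and so $\tau(b)\le 2^{b-1}+1$. With $b=3$, Theorem 6 gives $5^{\lceil n/3\rceil}=O(1.71^n)$ iterations, without any computer search.

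For $b=7$, Gerencsér *et al.* [2017, Theorem 1] showed by exhaustive search that no order-regular matrix has 7 columns and 34 rows. Deleting the first row preserves (4), so none has more than 34 rows either. Hence $\tau(7)\le 33$. Since $33^{1/7}<1.6479$, we recover the bound of the original paper.

**Corollary 7** (Batch size 7)**.** *BSPI with $b=7$ takes at most $33^{\lceil n/7\rceil}=O(1.6479^n)$ iterations.*

## 5 Conclusion

We have derived the iteration bound for BSPI from one inequality on gains and one count of policies by level. The idea of reading a path in a trajectory-bounding tree off a single batch is due to Kalyanakrishnan *et al.* [2016], and multiplying bounds over groups of coordinates goes back to the product algorithm of Szabó and Welzl [2001]. The simplification here comes from expressing the constraint between two policies through a single state. Restricting the constraint to a batch then only requires checking that this state cannot lie elsewhere.

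The constant $1.6479$, unlike Theorem 6, still rests on a computer search. It would be of interest to find a proof by hand that $\tau(b)^{1/b}\le 1.6479$ for some $b$.

## References

[Bellman, 1957] Richard Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[Gerencsér *et al.*, 2017] Balázs Gerencsér, Romain Hollanders, Jean-Charles Delvenne, and Raphaël M. Jungers. A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations. *Journal of Discrete Algorithms*, 44:21–38, 2017. Statement numbers refer to arXiv:1407.4293.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proceedings of IJCAI 2017*, pages 1788–1794, 2017.

[Hansen, 2012] Thomas Dueholm Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method*. PhD thesis, Aarhus University, 2012.

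[Hansen and Ibsen-Jensen, 2013] Thomas Dueholm Hansen and Rasmus Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games, 2013. arXiv:1304.1888.

[Hansen *et al.*, 2014] Thomas Dueholm Hansen, Mike Paterson, and Uri Zwick. Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. In *Proceedings of SODA 2014*, 2014.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Jurdziński and Savani, 2008] Marcin Jurdziński and Rahul Savani. A simple P-matrix linear complementarity problem for discounted games. In *Proceedings of CiE 2008*. Springer, 2008.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proceedings of IJCAI 2016*, pages 3147–3153, 2016.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proceedings of UAI 1999*, pages 401–408, 1999.

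[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS 2001*, pages 547–555, 2001.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proceedings of UAI 2019*, PMLR 115:519–529.

[Zhong and Ye, 2026] Han Zhong and Yinyu Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy, 2026. arXiv:2609.40147.
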